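# A Short Proof of Bellman's Optimality Principle for zs-POSGs

Claude

*Autonomous unpublished manuscript*

### Abstract

*Buffet, Dibangoye, Delage, Saffidine and Thomas showed that the value of a 2-player zero-sum partially observable stochastic game (zs-POSG) obeys a Bellman equation over occupancy states, and that a variant of Heuristic Search Value Iteration (HSVI) approximates it in finite time. Their proof of the equation builds sets of mixed strategies compatible with an occupancy state, then twice exchanges a maximum and a minimum over such sets. We show that neither step is needed: (i) every subgame is a bilinear game between two fixed polytopes, and so has an equilibrium; and (ii) two inequalities show that the first step of this equilibrium solves the one-step game. The only result we import is von Neumann's theorem for matrix games. The proof also covers unreachable occupancy states and infinite horizons. We then rederive the convergence of HSVI, for discounted and undiscounted problems at once.*

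### Keywords

zero-sum POSG; occupancy state; Bellman's optimality principle; saddle point; HSVI.

## 1 Introduction

Bellman's optimality principle [1] expresses the value of a sequential problem through the values of its sub-problems. It underlies the solution of stochastic games [13], of collaborative problems with private observations [4], and of games in which only one player is uncertain about the state [8]. Buffet et al. [2] established it for general zs-POSGs, where a sub-problem is described by an *occupancy state*, i.e., a distribution over the state and both private histories.

Their main theorem concerns the *local game*, in which each player picks one decision rule and the payoff is the immediate reward plus the discounted value of the next occupancy state. It states that the maximin and minimax values of this game both equal the value of the current subgame, and correspond to a Nash equilibrium [2, Thms. 2 and 3]. The local game need not be bilinear, so von Neumann's theorem does not apply to it directly.

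This paper proves the theorem by exhibiting an equilibrium of the local game instead of computing its maximin value. After reviewing earlier work (Section 2) and fixing notation (Section 3), we show in Section 4 that the first step of any equilibrium of the subgame is such an equilibrium. So that the algorithmic conclusion of [2] is covered too, Section 5 derives bounds on the value function and Section 6 proves that HSVI terminates [2, Thms. 5 and 7]. No result of [2] is used.

## 2 Related Work

**Occupancy Markov Games.** Occupancy states come from collaborative planning [4], and Wiggers et al. [18] studied their zero-sum counterpart. The proof in [2] works with mixed strategies that start at time 0 and are *compatible* with the current occupancy state. It needs (i) the convexity of these sets, (ii) comparisons between such sets at successive time steps, (iii) Kuhn's equivalence of mixed and behavioral strategies, and (iv) two exchanges within a nest of four max and min operators. The later treatment by Delage et al. [3] also relies on compatible mixed strategies and exchanges of operators, and extends Kuhn's theorem to subgames. Escudie et al. [5, 6] develop related recursions aimed at strategy extraction and cheaper backups.

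**Announced Strategies.** The idea behind our proof is classical: an optimal strategy in a zero-sum game keeps its guarantee when it is announced. It appears in Witsenhausen's comparison of information structures [19] and in the recursive formula for general repeated games [12, Ch. IV].

The closest argument we know is that of Kartik and Nayyar [9], whose model is more general. They construct a virtual game and an expanded game in which past decision rules are public. They then map strategies between these games to compare upper and lower values, and characterize the values of the expanded game by two dynamic programs. Our argument can be read as a one-step form of their comparison. It needs no auxiliary game, no map between strategy spaces, and no backward induction. The link between truncated games and the first steps of equilibria, which reappears in Corollary 1, is studied in [11, 15].

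**Sequence Form and HSVI.** Lemma 1 uses the realization weights of Koller and Megiddo [10] and von Stengel [17]. HSVI is due to Smith and Simmons [14]. The Lipschitz bound and the algorithm below are those of [2], and the thresholds and the packing argument for termination go back to Horák et al. [7, 8]. Our contribution is the short derivation, not these ingredients.

## 3 Background

A zs-POSG consists of:

- finite sets $\mathcal S$ of states, $\mathcal A^i$ of actions and $\mathcal Z^i$ of observations, for players $i\in\{1,2\}$;
- probabilities $P^{z^1,z^2}_{a^1,a^2}(s'|s)$ of the next state and observations, given the current state and actions;
- a reward $r(s,a^1,a^2)\in[r_{\min},r_{\max}]$, paid by player 2 to player 1;
- a horizon $H\in\mathbb N\cup\{\infty\}$ and a discount factor $\gamma\in[0,1]$, with $\gamma<1$ if $H=\infty$; and
- an initial state distribution $b_0$.

We use the following notions.

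- $\Theta^i_\tau=(\mathcal A^i\times\mathcal Z^i)^\tau$ is the set of $i$'s *histories* at time $\tau$.
- A *decision rule* $\beta^i$ at time $\tau$ assigns to every $\theta\in\Theta^i_\tau$ a distribution $\beta^i(\theta,\cdot)$ on $\mathcal A^i$.
- A (behavioral) *strategy* from time $\tau$ is a sequence $\sigma^i=(\beta^i_t)_{\tau\le t<H}$ of decision rules. We write $\beta^i\oplus\sigma^i$ for a rule at time $\tau$ followed by a strategy from time $\tau+1$.
- $O_\tau$ is the set of *occupancy states* at time $\tau$, i.e., of all distributions on $\mathcal S\times\Theta^1_\tau\times\Theta^2_\tau$, reachable or not. The initial occupancy state $o_0$ is given by $b_0$.

Let $f(x,y)$ be a bounded payoff, maximized in $x$ and minimized in $y$. A pair $(x_*,y_*)$ is a *Nash equilibrium strategy profile* (NES) with value $v$ if
$$f(x,y_*)\le v\le f(x_*,y)\qquad\text{for all }x,y. \tag{1}$$
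We then call $x_*$ and $y_*$ *optimal*.

**Fact 1.** *If $f$ has a NES with value $v$, then its maximin and minimax values equal $v$. Its NESs all have value $v$, and are exactly the pairs made of a maximin and a minimax strategy.*

*Proof.* By (1), $v\le\sup_x\inf_y f\le\inf_y\sup_x f\le v$. This determines $v$. The two halves of (1) then say precisely that $y_*$ attains the minimax and $x_*$ the maximin. ∎

**Minimax theorem** (von Neumann [16]). *For every real matrix $M$, the payoff $p^\top Mq$ on pairs of probability vectors has a NES.*

Hence a bilinear payoff on a product of two nonempty polytopes has a NES: let $M$ list its values at pairs of vertices.

## 4 Solving POSGs as Occupancy Games

### 4.1 Subgames and Local Games

Suppose that $(s,\theta^1,\theta^2)$ has law $o\in O_\tau$ and that the players apply rules $\beta^1,\beta^2$. The next occupancy state $o'=T(o,\beta^1,\beta^2)$ is
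$$o'\big(s',(\theta^1,a^1,z^1),(\theta^2,a^2,z^2)\big)=\beta^1(\theta^1,a^1)\,\beta^2(\theta^2,a^2)\sum_s P^{z^1,z^2}_{a^1,a^2}(s'|s)\,o(s,\theta^1,\theta^2), \tag{2}$$
and the expected reward is
$$r(o,\beta^1,\beta^2)=\sum_{s,\theta^1,\theta^2,a^1,a^2}o(s,\theta^1,\theta^2)\,\beta^1(\theta^1,a^1)\,\beta^2(\theta^2,a^2)\,r(s,a^1,a^2).$$

In the *subgame* at $o\in O_\tau$, each player picks a strategy from time $\tau$. The payoff is the expected return
$$V_\tau(o,\sigma^1,\sigma^2)=\sum_{\tau\le t<H}\gamma^{t-\tau}\,r(o_t,\beta^1_t,\beta^2_t),\qquad o_\tau=o,\quad o_{t+1}=T(o_t,\beta^1_t,\beta^2_t).$$
In particular $V_H=0$ when $H$ is finite. For $\tau<H$, splitting off the first term gives
$$V_\tau(o,\beta^1\oplus\sigma^1,\beta^2\oplus\sigma^2)=r(o,\beta^1,\beta^2)+\gamma\,V_{\tau+1}\big(T(o,\beta^1,\beta^2),\sigma^1,\sigma^2\big). \tag{3}$$

**Lemma 1** (Proof in App. A.1). *Every subgame has a NES. This remains true if the first decision rule of one player is prescribed.*

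The reason is that the payoff becomes bilinear once a strategy is described by the products of its action probabilities along histories. The second sentence of the lemma is used only in Corollary 1.

Let $V^*_\tau(o)$ be the value of the subgame at $o$. For $\tau<H$, the *local game* at $o$ has payoff
$$Q^*_\tau(o,\beta^1,\beta^2)=r(o,\beta^1,\beta^2)+\gamma\,V^*_{\tau+1}\big(T(o,\beta^1,\beta^2)\big).$$

### 4.2 Bellman's Optimality Principle

Decision rules are defined on all histories, so the strategy sets of a subgame do not depend on its occupancy state. A player can therefore keep the rest of her strategy whatever rule the opponent plays first. This is what the following proof exploits.

**Theorem 1.** *Let $\tau<H$ and $o\in O_\tau$. The first decision rules of any NES of the subgame at $o$ form a NES of the local game at $o$, and*
$$\max_{\beta^1}\min_{\beta^2}Q^*_\tau(o,\beta^1,\beta^2)=\min_{\beta^2}\max_{\beta^1}Q^*_\tau(o,\beta^1,\beta^2)=V^*_\tau(o).$$
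*The local game thus has a NES. Its NESs all have value $V^*_\tau(o)$, and are exactly the pairs made of a maximin and a minimax rule.*

*Proof.* By Lemma 1, the subgame at $o$ has a NES. Let $(\beta^1_*\oplus\sigma^1_*,\ \beta^2_*\oplus\sigma^2_*)$ be any such NES. Fix a rule $\beta^2$, put $o'=T(o,\beta^1_*,\beta^2)$, and let $\xi^2$ be optimal for player 2 in the subgame at $o'$. Then
$$
\begin{aligned}
V^*_\tau(o)&\le V_\tau(o,\ \beta^1_*\oplus\sigma^1_*,\ \beta^2\oplus\xi^2)&&(\beta^1_*\oplus\sigma^1_*\text{ is optimal at }o)\\
&=r(o,\beta^1_*,\beta^2)+\gamma\,V_{\tau+1}(o',\sigma^1_*,\xi^2)&&\text{(by (3))}\\
&\le r(o,\beta^1_*,\beta^2)+\gamma\,V^*_{\tau+1}(o')=Q^*_\tau(o,\beta^1_*,\beta^2)&&(\xi^2\text{ is optimal at }o').
\end{aligned}
$$
Exchanging the roles of the players gives $Q^*_\tau(o,\beta^1,\beta^2_*)\le V^*_\tau(o)$ for every $\beta^1$. So $(\beta^1_*,\beta^2_*)$ satisfies (1) in the local game with $v=V^*_\tau(o)$, and Fact 1 gives the remaining claims. ∎

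The inner extrema in the statement are attained because $V^*_{\tau+1}$ is continuous (Lemma 2, whose proof does not use Theorem 1).

**From Local Games Back to Subgames.** The maximin and minimax rules also correspond to an equilibrium of the whole subgame, in the following sense.

**Corollary 1** (Proof in App. A.2). *Every NES of the local game at $o$ is the first step of some NES of the subgame at $o$.*

The continuation cannot be an *arbitrary* NES of the next subgame [3, Example 1]. Consider matching pennies in which player 1 moves at time 0 and player 2, having seen nothing, moves at time 1. After player 1's uniform rule, "always heads" is optimal for player 2 in the next subgame, yet it is exploitable in the whole game. This is the limitation noted in the warning that opens [2].

## 5 Properties of $V^*$

### 5.1 Lipschitz Continuity

Let $h_\tau=\sum_{\tau\le t<H}\gamma^{t-\tau}$.

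**Lemma 2** (Proof in App. A.3). *For all $o,p\in O_\tau$,*
$$|V^*_\tau(o)-V^*_\tau(p)|\le\tfrac12\,h_\tau\,(r_{\max}-r_{\min})\,\|o-p\|_1 .$$

From now on, $\lambda_\tau$ is any Lipschitz constant of $V^*_\tau$ in the 1-norm.

### 5.2 Approximating $V^*$

We maintain continuous functions $L_\tau\le V^*_\tau\le U_\tau$ on $O_\tau$, with $L_H=U_H=0$ if $H$ is finite, and write $\mathit{width}_\tau=U_\tau-L_\tau$. The initial functions are arbitrary, provided that all their widths are bounded by one number $W$. The constants $h_\tau r_{\min}$ and $h_\tau r_{\max}$ are one possible choice.

Fix $o\in O_\tau$ with $\tau<H$. Let $Q^U$ and $Q^L$ be the local payoffs at $o$ with $V^*_{\tau+1}$ replaced by $U_{\tau+1}$ and $L_{\tau+1}$, respectively. Put
$$u=\max_{\beta^1}\min_{\beta^2}Q^U(\beta^1,\beta^2),\qquad \ell=\min_{\beta^2}\max_{\beta^1}Q^L(\beta^1,\beta^2).$$
These extrema exist by continuity and compactness. Let $\beta^1_U$ and $\beta^2_L$ attain the outer ones, and call $o'=T(o,\beta^1_U,\beta^2_L)$ the *successor* of $o$.

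The algorithm of [2] is phrased with equilibria of $Q^U$ and $Q^L$. By Fact 1, our definitions agree with it whenever these equilibria exist, and we do not need them to exist.

**Lemma 3.** *We have $\ell\le V^*_\tau(o)\le u$ and $u-\ell\le\gamma\,\mathit{width}_{\tau+1}(o')$.*

*Proof.* The first claim follows from Theorem 1, since $Q^L\le Q^*_\tau(o,\cdot,\cdot)\le Q^U$. For the second, $u\le Q^U(\beta^1_U,\beta^2_L)$ and $\ell\ge Q^L(\beta^1_U,\beta^2_L)$, and the rewards cancel on subtracting. ∎

An *update* at $o$ adds one cone to each bound: for all $p\in O_\tau$,
$$U_\tau(p)\leftarrow\min\{U_\tau(p),\ u+\lambda_\tau\|p-o\|_1\},\qquad L_\tau(p)\leftarrow\max\{L_\tau(p),\ \ell-\lambda_\tau\|p-o\|_1\}. \tag{4}$$
By Lemma 3 and the choice of $\lambda_\tau$, the new functions still enclose $V^*_\tau$. They remain continuous, and no width increases.

## 6 HSVI for zs-POSGs

We treat $0<\gamma<1$ and $\gamma=1$ together. As in the convergence theorems of [2], the local optimization problems are solved exactly.

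### 6.1 Algorithm

Given $\epsilon>0$ and a radius $\rho>0$, the thresholds of [2] can be written
$$\mathit{thr}(\tau)=\gamma^{-\tau}\Big(\epsilon-2\rho\sum_{t<\tau}\gamma^t\lambda_t\Big),$$
so that
$$\mathit{thr}(0)=\epsilon,\qquad \gamma\,\mathit{thr}(\tau+1)+2\rho\lambda_\tau=\mathit{thr}(\tau). \tag{5}$$

**Algorithm 1** (zs-OMG-HSVI [2]).

```
HSVI:
    while width_0(o_0) > ε:
        Try(o_0, 0)                         // one trial
    return L, U

Try(o, τ):
    if τ < H and width_τ(o) > thr(τ):       // o is "expanded"
        update at o, and let o' be its successor
        Try(o', τ+1)
        update at o
```

**Setting $\rho$.** We require
$$\eta:=\epsilon-2\rho\sum_{t<H}\gamma^t\lambda_t>0, \tag{6}$$
which gives $\mathit{thr}(\tau)\ge\gamma^{-\tau}\eta>0$ at every depth $\tau\le H$. This condition covers both ranges allowed in [2]:

- for $\gamma<1$ and $\lambda_t=\lambda$, it reads $\rho<\frac{(1-\gamma)\,\epsilon}{2\lambda(1-\gamma^H)}$, with $\gamma^\infty=0$;
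- for $\gamma=1$ and $\lambda_t=(H-t)(r_{\max}-r_{\min})$, it reads $\rho<\frac{\epsilon}{(r_{\max}-r_{\min})H(H+1)}$.

### 6.2 Finite-Time Convergence

Let $n_\tau=|\mathcal S\times\Theta^1_\tau\times\Theta^2_\tau|$. Let $D$ be the least integer $d\ge0$ such that $d=H$ or $\gamma^dW\le\eta$. It exists because $H<\infty$ or $\gamma<1$.

**Theorem 2.** *Under (6), Algorithm 1 stops after at most $\sum_{\tau<D}(1+2/\rho)^{n_\tau}$ trials, each expanding at most $D$ occupancy states. On return,*
$$L_0(o_0)\le V^*_0(o_0)\le U_0(o_0)\le L_0(o_0)+\epsilon .$$

*Proof.* Every trial expands $o_0$. No trial expands a state at depth $D$, since either $D=H$ or $W\le\mathit{thr}(D)$. So each trial has a deepest expanded state $o$, at some depth $\tau<D$.

Its successor $o'$ is not expanded, hence $\mathit{width}_{\tau+1}(o')\le\mathit{thr}(\tau+1)$. This also holds if $\tau+1=H$, where the width is zero. By (4), Lemma 3 and (5), from the update at $o$ onwards every $p$ with $\|p-o\|_1\le\rho$ satisfies
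$$\mathit{width}_\tau(p)\le u-\ell+2\rho\lambda_\tau\le\gamma\,\mathit{thr}(\tau+1)+2\rho\lambda_\tau=\mathit{thr}(\tau).$$
No later trial expands such a $p$.

Thus, among the trials whose deepest expanded state has depth $\tau$, these states are pairwise more than $\rho$ apart. The 1-norm balls of radius $\rho/2$ around them in $\mathbb R^{n_\tau}$ are disjoint, and lie in the ball of radius $1+\rho/2$ around the origin. Comparing volumes, there are at most $(1+2/\rho)^{n_\tau}$ such trials. Summing over $\tau<D$ bounds the total number of trials.

The final inequalities follow from the validity of the bounds and from the stopping test. ∎

## 7 Discussion

Bellman's optimality principle for zs-POSGs rests on three facts: subgames have equilibria, their strategy sets do not depend on the occupancy state, and returns split as in (3). Given these, the proof takes two inequalities and never asks how an occupancy state was reached. Compatible mixed strategies, Kuhn's theorem and exchanges of nested operators all drop out. The minimax theorem cannot be avoided, since Theorem 1 with one state and $H=1$ is that theorem.

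Like the results it reproves, Theorem 2 concerns the value of the game. Extracting unexploitable strategies from the search requires storing more than the two bounds, for which we refer to [3, 5].

## A Appendix

### A.1 Equilibria in Subgames

**Lemma 1.** *Every subgame has a NES. This remains true if the first decision rule of one player is prescribed.*

*Proof.* Let $o\in O_\tau$. The case $\tau=H$ is trivial. Suppose first that $\tau<H<\infty$. Describe a strategy of player $i$ by its *weights*: for $\tau\le t<H$, $\theta\in\Theta^i_t$ and $a\in\mathcal A^i$,
$$x^i(\theta,a)=w^i(\theta)\,\beta^i_t(\theta,a),\qquad
w^i(\theta)=\begin{cases}1&\text{if }t=\tau,\\ x^i(\theta',a')&\text{if }t>\tau\text{ and }\theta=(\theta',a',z).\end{cases}$$
Reading $w^i$ as this shorthand, the weight vectors are exactly the points of the polytope
$$X^i=\Big\{x^i\ge0:\ \sum_a x^i(\theta,a)=w^i(\theta)\ \text{ for all }\theta\Big\},$$
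whose coordinates lie in $[0,1]$. Indeed, weights satisfy these constraints. Conversely, a point of $X^i$ is the weight vector of the strategy $\beta^i_t(\theta,a)=x^i(\theta,a)/w^i(\theta)$. If $w^i(\theta)=0$, then $x^i(\theta,\cdot)=0$ and any distribution will do at $\theta$.

By (2) and induction on $t$,
$$o_t(s,\theta^1,\theta^2)=w^1(\theta^1)\,w^2(\theta^2)\,c_t(s,\theta^1,\theta^2),$$
where $c_\tau=o$, and $c_{t+1}$ is obtained from $c_t$ by formula (2) with its two $\beta$ factors removed. The $c_t$ do not depend on the strategies. Hence
$$V_\tau(o,\sigma^1,\sigma^2)=\sum_{\tau\le t<H}\gamma^{t-\tau}\sum_{s,\theta^1,\theta^2,a^1,a^2}c_t(s,\theta^1,\theta^2)\,r(s,a^1,a^2)\,x^1(\theta^1,a^1)\,x^2(\theta^2,a^2)$$
is bilinear on $X^1\times X^2$, and the minimax theorem gives a NES. Prescribing the first rule of player $i$ fixes the coordinates $x^i(\theta,a)$ with $\theta\in\Theta^i_\tau$. This leaves a nonempty polytope, so the same conclusion holds.

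Now let $H=\infty$. The strategy sets, with or without a prescribed first rule, are countable products of simplices, hence sequentially compact. The payoffs $V^{(n)}$ truncated at horizon $n>\tau$ are continuous, and converge uniformly to $V_\tau(o,\cdot,\cdot)$ because $\gamma<1$. Take a NES $(\sigma^1_n,\sigma^2_n)$ of each $V^{(n)}$, extended arbitrarily from time $n$ on. Along a convergent subsequence, the inequalities
$$V^{(n)}(\sigma^1,\sigma^2_n)\le V^{(n)}(\sigma^1_n,\sigma^2_n)\le V^{(n)}(\sigma^1_n,\sigma^2)$$
pass to the limit for all $\sigma^1,\sigma^2$. The limit pair is therefore a NES. ∎

### A.2 Extending Local Equilibria

**Corollary 1.** *Every NES of the local game at $o$ is the first step of some NES of the subgame at $o$.*

*Proof.* Let $(\beta^1_*,\beta^2_*)$ be a NES of the local game. By Lemma 1, the subgame in which player 1 must start with $\beta^1_*$ has a NES $(\beta^1_*\oplus\sigma^1,\ \beta^2\oplus\sigma^2)$, with some value $v$. Let $\xi^1$ be optimal for player 1 at $T(o,\beta^1_*,\beta^2)$. Then
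$$v\ \ge\ V_\tau(o,\ \beta^1_*\oplus\xi^1,\ \beta^2\oplus\sigma^2)\ \ge\ Q^*_\tau(o,\beta^1_*,\beta^2)\ \ge\ V^*_\tau(o).$$
The first inequality is (1) in the restricted game. The second follows from (3) and the choice of $\xi^1$, and the third from Theorem 1.

Player 2 was not restricted, so $\beta^1_*\oplus\sigma^1$ earns at least $v\ge V^*_\tau(o)$ against every strategy. Symmetrically, some strategy starting with $\beta^2_*$ concedes at most $V^*_\tau(o)$ against every strategy. These two strategies satisfy (1) in the subgame. ∎

### A.3 Lipschitz Continuity of $V^*$

**Lemma 2.** *For all $o,p\in O_\tau$, $\ |V^*_\tau(o)-V^*_\tau(p)|\le\frac12h_\tau(r_{\max}-r_{\min})\|o-p\|_1$.*

*Proof.* Let $\sigma^1$ be optimal for player 1 at $o$, and $\sigma^2$ optimal for player 2 at $p$. Let $g(e)\in[h_\tau r_{\min},h_\tau r_{\max}]$ be their expected return starting from $e=(s,\theta^1,\theta^2)$, and let $m$ be the midpoint of this interval. Since $o$ and $p$ have the same total mass,
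$$
\begin{aligned}
V^*_\tau(o)-V^*_\tau(p)&\le V_\tau(o,\sigma^1,\sigma^2)-V_\tau(p,\sigma^1,\sigma^2)\\
&=\sum_e\big(o(e)-p(e)\big)\big(g(e)-m\big)\ \le\ \tfrac12h_\tau(r_{\max}-r_{\min})\|o-p\|_1 .
\end{aligned}
$$
Exchanging $o$ and $p$ completes the proof. ∎
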